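# Sharp Exponents for Binary Lifting of Multistage Stochastic Mixed-Integer Programs in Fixed State Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods for multistage stochastic mixed-integer programs handle continuous states by adding binary variables. We determine how many are needed when value functions may be discontinuous. Consider $T$ stages, a fixed number $d\ge3$ of continuous states, relatively complete recourse, stage costs in $[0,1]$, and bounded rational nodal problems of encoding length $L$. In the worst case, nested lower approximations need

$$\min\{(d-1)^T\varepsilon^{-\alpha_d},\ d^T\},\qquad \alpha_d=1-\log_d(d-1),$$

binary variables per node to certify a gap $\varepsilon$. This holds up to factors polynomial in $L$ and $T$, an arbitrarily small loss in the exponent $\alpha_d$, and an additive $O(\log(1/\varepsilon))$. The upper bound is attained by a uniform partition. It involves no Lipschitz or penalty constant and does not depend on the number of scenarios. A binary encoding that is larger by a factor $O(T)$ contains an exactly feasible $\varepsilon$-optimal policy. The lower bound allows arbitrary convex pieces with real coefficients. Under the Exponential Time Hypothesis, no algorithm improves the base $d-1$ in the resulting doubly exponential running time at a small fixed gap.

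## 1 Introduction

A multistage stochastic mixed-integer program (MS-SMIP) passes a state down a scenario tree $\mathcal N$ with $T$ stages. Node $n$ has parent $a(n)$, children $\mathcal C(n)$ and probability $p_n>0$. It receives the state $x_{a(n)}$, takes a local decision $y_n$, and produces a state $x_n\in[0,1]^d$. With root $1$ and $x_{a(1)}=0$, the problem is

$$V^*=\min\Big\{\sum_{n\in\mathcal N}p_nf_n(x_n,y_n)\ \Big|\ (x_{a(n)},x_n,y_n)\in F_n\ \ \forall n\in\mathcal N\Big\},\tag{1}$$

where $f_n$ is linear and $F_n$ is a mixed-integer linear set. Put $q_{nm}=p_m/p_n$. The expected cost-to-go functions vanish at the leaves and satisfy

$$\mathcal Q_n(x)=\sum_{m\in\mathcal C(n)}q_{nm}\min\{f_m(x',y)+\mathcal Q_m(x')\mid (x,x',y)\in F_m\}.\tag{2}$$

These functions can be nonconvex and discontinuous, so linear cuts do not close the optimality gap. The usual remedy is to add binary variables that locate the state, and to generate cuts in the lifted space. This paper asks how far the lifting has to go.

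### 1.1 Literature Review

Zou et al. (2019) prove finite convergence of SDDiP for binary states. They also bound the number of bits needed to approximate continuous states, assuming complete continuous recourse, which makes value functions Lipschitz. Ahmed et al. (2022), Füllner and Rebennack (2022) and Zhang and Sun (2022) likewise use Lipschitz continuity or enforce it by penalties. For fixed $d$, Zhang and Sun (2022) and Leclère (2026) obtain iteration bounds polynomial in $T$ and in the Lipschitz or penalty constant. The general bound on the encoding length of an exact penalty is polynomial in the size of the extensive form (Gu et al. 2020), so it grows with the number of scenarios.

Our starting point is the SDDP-L algorithm of Yang and Yang (2025). It partitions each state coordinate, adds interval indicators, and generates Lagrangian cuts in the lifted space. Without a Lipschitz assumption, they prove that the lower bounds converge if all cells shrink and all cuts are generated. Their argument gives no rate. Their Example 3 also shows that the iterates can stay suboptimal by a constant. Related methods use ReLU cuts (Deng and Xie 2024, Bansal and Küçükyavuz 2026).

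Brand et al. (2019) bound the denominators of optimal solutions of mixed-integer programs in terms of treedepth and the largest coefficient. Our $d^T$ bound is in that spirit. Hunkenschröder et al. (2024) prove running-time lower bounds for solving multistage integer programs exactly. Neither work addresses the precision needed at a positive gap.

We borrow several tools. The upper bound uses the optimal base of Fujishige (1980), total sensitivity in the sense of Langberg and Schulman (2010), and the sampling argument of Clarkson (1995). The lower bound adapts the halving protocol of Pietrzak (2019) to real numbers modulo one; see Hoffmann et al. (2022) for elements of small order in such protocols. Defining huge multipliers in a few recursive steps goes back to Fischer and Rabin (1974). Ivanov and de Rougemont (1999) study interactive proofs over the additive reals.

### 1.2 Contributions

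All results hold for fixed $d\ge3$ under Assumption 1 below.

(i) For every $r\in(\alpha_d,1]$, a uniform partition with
$$O\big(L\min\{(d-1)^T(T^2/\varepsilon)^r,\ d^T\}+\log(1/\varepsilon)\big)$$
bits per node gives a lower bound within $\varepsilon$ of $V^*$. With $O(T)$ times as many bits, one also obtains a feasible $\varepsilon$-optimal policy (Theorem 7).

(ii) The base $d-1$, the exponent $\alpha_d$ and the cap $d^T$ cannot be lowered by any choice of partition or convex pieces (Theorem 9 and Corollary 10). In particular, SDDP-L can need doubly exponentially many refinements before its bound leaves zero.

(iii) At a fixed gap, $V^*$ can be approximated in time $2^{(d-1)^T\mathrm{poly}(L,T)}$ times a polynomial in the input size. For a small enough gap, the base $d-1$ is optimal under the Exponential Time Hypothesis (Theorem 11).

The main step is Theorem 5. Denominators of solutions to linear equations on a scenario tree can have $d^T$ bits. The theorem shows that discarding a small fixed probability of scenarios always reduces this to order $(d-1)^T$.

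Section 2 proves that theorem. Sections 3 and 4 give the upper and lower bounds on lifting. Section 5 treats running time, and Section 6 concludes.

### 1.3 Notation and Assumptions

Let $X_n$ be the projection of $F_n=\{(z,x,y)\}$ onto $x$.

**Assumption 1.** *For every node $n$:*

*(A1) $F_n$ is bounded and is given by linear inequalities with integer data and by integrality of some components of $y$. It imposes $z,x\in[0,1]^d$. The set $F_1$ is nonempty and includes the constraints $z=0$.*

*(A2) $F_n$ and $f_n$ have total encoding length at most $L$, and $0\le f_n\le1$ on $F_n$.*

*(A3) For all $x\in X_n$ and $m\in\mathcal C(n)$, some $(x,x',y)$ lies in $F_m$.*

Only continuous states need to be counted in $d$. Integer states with $J$ joint values $\iota=0,\dots,J-1$ can be stored by replacing the first state coordinate $w$ with $(w+2\iota)/(2J)$.

**Definition 1.** *A **certificate** is a family of functions $\phi_n:X_n\to\mathbb R$ that vanish at the leaves and satisfy*
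$$\phi_n(x)\le\sum_{m\in\mathcal C(n)}q_{nm}\inf\{f_m(x',y)+\phi_m(x')\mid(x,x',y)\in F_m\}.$$
*Its bound is $LB=\inf\{f_1(x,y)+\phi_1(x)\mid(0,x,y)\in F_1\}$. It **uses $b$ binary variables** if each $\phi_n$ agrees on $X_n$ with the minimum of at most $2^b$ convex functions $\mathbb R^d\to\mathbb R\cup\{+\infty\}$, called its pieces.*

By induction, $\phi_n\le\mathcal Q_n$ and $LB\le V^*$. Any convex formulation with $b$ binary variables has at most $2^b$ pieces, whatever its number of cuts and continuous variables. SDDP-L and nested ReLU methods, started from the bound zero, maintain certificates.

Logarithms have base 2 and distances use the maximum norm. We fix $d\ge3$ and $r\in(\alpha_d,1]$, so that $d^{1-r}<d-1$. The letter $C$ denotes constants that depend only on $d$ and $r$ and may change between occurrences.

By (A2), a nodal matrix has at most $L$ columns, and the product of the 1-norms of its nonzero rows is at most $2^L$. The cost vector has 1-norm at most $2^L$.

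We use Hoffman's bound in the following form (Schrijver 1986, Theorem 10.5). Let an integer matrix $M$ have $\nu$ columns and subdeterminants at most $\Delta$ in absolute value. If $Mw\le b$ is feasible and $\hat w$ violates each row by at most $e$, then a solution lies within $\nu\Delta e$ of $\hat w$.

## 2 Linear Equations on Scenario Trees

This section studies the equations obtained by fixing the integer decisions and making some inequalities tight.

### 2.1 Directions and Denominators

Add a node $0$ above the root, with $q_{01}=1$. The *level* of a node is the number $t$ of stages below it. Put
$$h_t=2L(d-1)^t,\qquad\text{so that}\qquad h_0+\dots+h_t\le2h_t .$$

A *tree system* gives each $m\in\mathcal N$ equations $A_m(x_{a(m)},x_m,y_m)=b_m$ in real variables. Here $A_m$ consists of some rows and the continuous columns of the nodal matrix, and $b_m$ is any integer vector. Define
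$$E'_m=\{z\mid\exists(x,y):A_m(z,x,y)=b_m,\ x\in E_m\},\qquad E_n=\bigcap_{m\in\mathcal C(n)}E'_m,\tag{3}$$
with $E_n=\mathbb R^d$ at the leaves. Thus $E_n$ consists of the states at $n$ from which all later equations can be met. Let $U_n$ and $U'_m$ be the same sets for zero right-hand sides. They are the direction spaces of $E_n$ and $E'_m$ when these are nonempty.

For a nonempty rational affine space $E=x+U$ with $x$ rational, let $\operatorname{den}E$ be the order of $x$ in $\mathbb R^d/(\mathbb Z^d+U)$. It is the smallest common denominator of any point of $E$. Clearly
$$E\subseteq E'\quad\Longrightarrow\quad\operatorname{den}E'\text{ divides }\operatorname{den}E.\tag{4}$$

In the next three lemmas, $n$ has level $t$ and $m\in\mathcal C(n)$. Their proofs are in Appendix A.

**Lemma 1.** *Each of $U_n$ and $U'_m$ is the kernel of an integer matrix with at most $d$ rows and entries at most $2^{Ch_t}$ in absolute value. We call such subspaces $t$-small.*

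The base $d-1$ appears because an intersection that needs $d$ of the spaces $U'_m$ equals $\{0\}$.

**Lemma 2.** *(i) If $E'_m\ne\emptyset$, then $\operatorname{den}E'_m$ divides $\Delta\operatorname{den}E_m$, where $\Delta$ depends only on $A_m$ and $U_m$.*

*(ii) Let at most $d$ rational affine spaces with $t$-small directions have a common point. The denominator of their intersection divides $\Delta$ times the least common multiple of their denominators, where $\Delta$ depends only on the directions.*

*In both cases $\Delta$ is a positive integer with $\log\Delta\le Ch_t$.*

**Lemma 3.** *Let $E_n\ne\emptyset$. Relax any subset of the equations to inequalities "$\le$", and let $P_n$ be the polyhedron then defined by (3).*

*(i) $P_n$ is described by inequalities that are tight on $E_n$ and have integer normals with entries at most $2^{Ch_t}$ in absolute value.*

*(ii) Suppose points $(\hat z_v,\hat x_v,\hat y_v)$ at the nodes $v$ below $n$ violate each constraint and each equation $\hat z_v=\hat x_{a(v)}$ by at most $e$. Then $\operatorname{dist}(\hat x_n,P_n)\le2^{Ch_t}e$.*

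### 2.2 Removing Denominators by Pruning Scenarios

A *pruning* $\Pi$ is a set of leaves. A node is *dropped* if all leaves of its subtree lie in $\Pi$, and its equations are then deleted. We write $E_n(\Pi)$, $E'_m(\Pi)$, $U_n(\Pi)$ and $U'_m(\Pi)$ for the resulting sets, which grow with $\Pi$. The *mass* $\mu_n(\Pi)$ is the probability of $\Pi$ conditional on $n$.

**Example 1.** Let each internal node split the number it receives into a sum of $d$ numbers. It passes one to each of $d$ equally likely children. After $j$ splits, each of the $d^j$ leaves requires its number to equal $1/p$, with a different prime $p$ at each leaf. The initial number is then forced to have a denominator of at least $d^j$ bits. After pruning one leaf, it is unconstrained. □

We show that all growth beyond $(d-1)^t$ is fragile in this way. Call $c:\mathbb R^d\to\mathbb R_+$ *subadditive* if $c(v)\le\sum_{u\in I}c(u)$ whenever $v$ lies in the span of a finite set $I$. The following inequality determines the exponent $\alpha_d$.

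**Lemma 4.** *Let finitely many vectors $u_j\in\mathbb R^d$ have weights $\omega_j>0$. Let $c_m$ be subadditive functions and $(q_m)$ a probability vector. With $G_m=\sum_j\omega_jc_m(u_j)^r$,*
$$\sum_j\omega_j\Big(\sum_mq_mc_m(u_j)\Big)^r\le d^{1-r}\Big(\sum_mq_mG_m^{1/r}\Big)^r .$$

*Proof.* Consider random index sets $I$ for which $(u_l)_{l\in I}$ is a basis of the span of all the $u_j$. Choose the distribution so that the marginals $\pi_j=\Pr(j\in I)$ minimize $\sum_j\pi_j^2/\omega_j$. Put $\sigma_j=\pi_j/\omega_j$. Then $\sum_j\omega_j\sigma_j\le d$.

By first-order optimality, each basis in the support minimizes $\sum_{l\in I}\sigma_l$. The expansion of $u_j$ in such a basis uses only indices with $\sigma_l\le\sigma_j$, since otherwise an exchange would give a cheaper basis. The function $c_m^r$ is also subadditive, so averaging over $I$ gives
$$c_m(u_j)^r\le\sum_{l:\,\sigma_l\le\sigma_j}\omega_l\sigma_l\,c_m(u_l)^r\le\sigma_jG_m .$$
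Hence $c_m(u_j)\le c_m(u_j)^r(\sigma_jG_m)^{(1-r)/r}$. The left side of the claim is therefore at most
$$\sum_j\omega_j\sigma_j^{1-r}\Big(\sum_mq_mc_m(u_j)^rG_m^{(1-r)/r}\Big)^r\le\Big(\sum_j\omega_j\sigma_j\Big)^{1-r}\Big(\sum_mq_mG_m^{1/r}\Big)^r,$$
by Hölder's inequality. □

**Theorem 5.** *Let $n$ have level $t$ in a tree system with $E_n\ne\emptyset$. For every $\eta\in(0,1]$ there is a pruning with $\mu_n(\Pi)\le\eta$ and*
$$\log\operatorname{den}E_n(\Pi)\le CL\min\{(d-1)^t\eta^{-r},\ d^t\}.$$

*Proof.* The space $E_n$ is the intersection of at most $d$ of the $E'_m$. By Lemma 2,
$$\log\operatorname{den}E_n\le d\max_m\log\operatorname{den}E_m+Ch_t .$$
Induction gives the bound $CLd^t$ with $\Pi=\emptyset$. We prove the other bound in four steps. Steps 1–3 apply to every node of the given subtree.

*Step 1: plans.* Let $\mathfrak p=p^k$ range over prime powers with $k\ge1$, and put $\omega(\mathfrak p)=\log p$. Then $\log D=\sum_{\mathfrak p\mid D}\omega(\mathfrak p)$ for every positive integer $D$.

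A *plan* for $E_n$ assigns to each $\mathfrak p$ a pruning $\Pi(\mathfrak p)$ with $\mathfrak p\nmid\operatorname{den}E_n(\Pi(\mathfrak p))$. Its *size* is the number of distinct prunings it uses. Its *price* is
$$\sum_{\mathfrak p}\omega(\mathfrak p)\,\mu_n(\Pi(\mathfrak p))^r .$$
Plans for $E'_m$ are defined in the same way, using $\mu_m$.

We use the following *shift*. Let $v_p$ denote the $p$-adic valuation. Suppose an assignment satisfies only
$$v_p\big(\operatorname{den}E_n(\Pi(p^k))\big)<k+v_p(\Delta)\qquad\text{for all }p^k,\tag{5}$$
for one positive integer $\Delta$. Assign to $p^k$ the pruning $\Pi(p^{k-v_p(\Delta)})$ if $k>v_p(\Delta)$, and the set of all leaves otherwise. The result is a plan. The shift adds at most one to the size and at most $\log\Delta$ to the price. It applies equally to $E'_m$.

*Step 2: a nearly cheapest plan of size at most $d+1$.* Put $\Pi_0=\emptyset$. While $U_n(\Pi_{i-1})\ne\mathbb R^d$, choose a pruning $\Pi$ of least mass $\nu_i$ with $U_n(\Pi)\not\subseteq U_n(\Pi_{i-1})$, and put $\Pi_i=\Pi_{i-1}\cup\Pi$. There are at most $d$ steps and the $\nu_i$ are nondecreasing. Thus $\mu_n(\Pi_i)\le d\nu_i$.

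Let $i(\mathfrak p)$ be the least $i$ with $\mathfrak p\nmid\operatorname{den}E_n(\Pi_i)$. It is zero for all but finitely many $\mathfrak p$. Call $\mathfrak p\mapsto\Pi_{i(\mathfrak p)}$ the *chain plan*, and let $\Phi_n$ be its price.

Suppose $i=i(\mathfrak p)\ge1$ and $\mathfrak p\nmid\operatorname{den}E_n(\Pi)$. By (4), $E_n(\Pi)\not\subseteq E_n(\Pi_{i-1})$. Both spaces contain $E_n$, so $U_n(\Pi)\not\subseteq U_n(\Pi_{i-1})$ and $\mu_n(\Pi)\ge\nu_i$. Therefore
$$\Phi_n\le d^r\cdot(\text{price of any plan for }E_n).\tag{6}$$

*Step 3: passing plans up one level.* Fix an integer $\ell$ so large that
$$\rho=d(d/\ell)^r<1\qquad\text{and}\qquad\theta=\frac{d^{1-r}}{1-\rho}<d-1 .$$
Suppose each $E_m$, $m\in\mathcal C(n)$, has a plan of size at most $J$ and price at most $\Gamma$. We claim that $E_n$ has a plan of size at most $J'$ and price at most $\theta\Gamma+C_Jh_t$. Here $J'$ and $C_J$ depend only on $d$, $r$ and $J$.

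First apply Lemma 2(i) to the at most $J$ prunings used at $m$, and shift by the product of the resulting integers. This gives a plan $\Pi^m$ for $E'_m$ of size at most $J+1$ and price at most $\Gamma'=\Gamma+CJh_t$.

Next, for each $i\ge1$ in the chain at $n$, draw $\ell$ children independently, with probabilities proportional to $q_{nm}\mu_m(\Pi_i)$. Call this sample $S_i$, and let $S_0=\emptyset$. With $i=i(\mathfrak p)$, define
$$W(\mathfrak p)=U_n(\Pi_i)\cap\bigcap_{m\in S_i}U'_m(\Pi^m(\mathfrak p)).\tag{7}$$
Call a child $m$ *bad for* $\mathfrak p$ if $W(\mathfrak p)\not\subseteq U'_m(\Pi^m(\mathfrak p))$. Put
$$e(\mathfrak p)=\sum_{m\text{ bad for }\mathfrak p}q_{nm}\,\mu_m(\Pi_{i(\mathfrak p)}).$$
Among $\ell+1$ draws, at most $d$ have the property that omitting that draw enlarges the intersection. By symmetry, a fresh draw is bad with probability at most $d/(\ell+1)$. Hence $\mathbb E\,e(\mathfrak p)\le(d/\ell)\,\mu_n(\Pi_{i(\mathfrak p)})$. By Jensen's inequality, we can fix the samples so that
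$$\sum_{\mathfrak p}\omega(\mathfrak p)\,e(\mathfrak p)^r\le(d/\ell)^r\,\Phi_n .\tag{8}$$

Let $c_m(u)=\min\{\mu_m(\Pi)\mid u\in U'_m(\Pi)\}$. Taking unions of prunings shows that $c_m$ is subadditive. For each distinct space $W$ in (7), choose $u_W\in W$ outside the finitely many spaces $U'_m(\Pi)$ that do not contain $W$. For each child $m$, take a pruning of its subtree that attains $c_m(u_W)$. Their union $\Pi_W$ satisfies
$$W\subseteq U_n(\Pi_W),\qquad\mu_n(\Pi_W)=\sum_mq_{nm}c_m(u_W).$$

We now bound the price of the assignment $\mathfrak p\mapsto\Pi_{W(\mathfrak p)}$. Terms with $i(\mathfrak p)=0$ vanish. If $m$ is not bad for $\mathfrak p$, then $c_m(u_{W(\mathfrak p)})\le\mu_m(\Pi^m(\mathfrak p))$. In every case $c_m(u_{W(\mathfrak p)})\le\mu_m(\Pi_{i(\mathfrak p)})$, because $W(\mathfrak p)\subseteq U_n(\Pi_{i(\mathfrak p)})$. So the quantities in Lemma 4 satisfy
$$G_m\le\Gamma'+\sum_{\mathfrak p:\ m\text{ bad for }\mathfrak p}\omega(\mathfrak p)\,\mu_m(\Pi_{i(\mathfrak p)})^r .$$
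Apply Lemma 4, then Minkowski's inequality with exponent $1/r$ over the children, then (8). The price is at most
$$d^{1-r}\big(\Gamma'+(d/\ell)^r\Phi_n\big).\tag{9}$$

It remains to turn this assignment into a plan. All spaces intersected in (7) belong to one family of at most $J_1=(d+1)(1+\ell(J+1))$ $t$-small spaces. Each $W(\mathfrak p)$ is the intersection of at most $d$ of the spaces that define it. Let $\Delta$ be the product of the integers of Lemma 2(ii) over all $d$-tuples from the family. Then $\log\Delta\le CJ_1^dh_t$, whatever the number of children.

Translate the spaces in (7) by a rational point of $E_n$. They become $E_n(\Pi_{i(\mathfrak p)})$ and $E'_m(\Pi^m(\mathfrak p))$, whose denominators are not divisible by $\mathfrak p$. Their intersection lies in $E_n(\Pi_{W(\mathfrak p)})$. Lemma 2(ii) and (4) therefore give (5).

The shift yields a plan of size at most $J_1^d+1$. By (9) and (6), its price $\Gamma_n$ satisfies
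$$\Gamma_n\le d^{1-r}\Gamma'+\rho\,\Gamma_n+CJ_1^dh_t .$$
This proves the claim.

*Step 4: induction.* Fix $s$ with $d^r\theta^s\le(d-1)^s/2$. Let $\Phi(t)$ be the largest chain price at level $t$ in the subtree, so that $\Phi(0)=0$. Start from the chain plans at level $t$, apply Step 3 a total of $i\le s$ times, and then use (6). All sizes stay bounded by a constant, so
$$\Phi(t+i)\le d^r\theta^i\Phi(t)+Ch_{t+i}.$$
Thus $\Phi(t)\le Ch_t$ for $t\le s$, and $\Phi(t+s)/h_{t+s}\le\Phi(t)/(2h_t)+C$. It follows that $\Phi(t)\le Ch_t$ for all $t$.

Finally, take the last $\Pi_i$ in the chain at $n$ with mass at most $\eta$. Every $\mathfrak p$ dividing $\operatorname{den}E_n(\Pi_i)$ has $i(\mathfrak p)>i$, so it contributes more than $\omega(\mathfrak p)\eta^r$ to $\Phi_n$. Hence $\log\operatorname{den}E_n(\Pi_i)\le\Phi_n\eta^{-r}$. □

## 3 Binary Lifting without Lipschitz Continuity

A *$\delta$-solution* is a family $(\hat z_n,\hat x_n,\hat y_n)\in F_n$ with $\|\hat z_n-\hat x_{a(n)}\|\le\delta$ for all $n$, where $\hat x_0=0$. Its cost is the objective of (1). We first show that it can be repaired when $\delta$ is small.

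**Proposition 6.** *There is a constant $C$ with the following property. Let Assumption 1 hold, let $0<\varepsilon<1$, and let $B$ be an integer with*
$$B\ge CL\min\{(d-1)^T(T^2/\varepsilon)^r,\ d^T\}+\log(1/\varepsilon).\tag{10}$$
*For every $2^{-B}$-solution of cost $v$, problem (1) has a feasible solution of cost at most $v+\varepsilon$. Each of its states in stage $\tau$ is a rational vector with common denominator at most $2^{(\tau+1)B}$.*

*Proof.* Put $\delta=2^{-B}$ and $\eta=\varepsilon/(2T^2)$. Let $H$ be the bound of Theorem 5 for $t=T$. Put $\sigma=2^{L+C_1h_T}\delta$, where $C_1$ is the constant from Step 2.

Fix the integer variables at their values in the $\delta$-solution. Call a row *critical* if its slack there is at most $\sigma$. The critical rows, written as equations, form a tree system.

*Step 1: making the equations consistent.* We move up one level at a time. We maintain a pruning for which every processed node has $E_n\ne\emptyset$ and $\log\operatorname{den}E_n\le H$. By (4), further pruning preserves these properties.

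Suppose the children of $n$ have been processed and $E_n=\emptyset$. Then at most $d+1$ of the sets $E'_m$ already have empty intersection. For these children, collect the critical equations with $z=x_n$, together with the equations for $E_m$ given by Lemma 1. This is an inconsistent system $Mw=b$. The integer matrix $M$ has subdeterminants at most $2^{Ch_T}$, and $b$ has a common denominator at most $2^{(d+1)H}$.

By Cramer's rule, some integer vector $\lambda$ has $\lambda^\top M=0$, $\lambda^\top b\ne0$ and $\|\lambda\|_1\le2^{Ch_T}$. By Lemma 3(ii) at the children, the $\delta$-solution satisfies $Mw=b$ up to $2^{Ch_T}\sigma$. Therefore
$$2^{-(d+1)H}\le|\lambda^\top b|\le2^{Ch_T}\sigma .$$
This contradicts (10) when its constant is large enough.

So $E_n\ne\emptyset$. Theorem 5, applied to the pruned system, gives $\log\operatorname{den}E_n\le H$ after pruning a further conditional mass of at most $\eta$. Each level prunes probability at most $\eta$. Let $\Pi$ be the final pruning. It has mass at most $T\eta$, so the root is not dropped.

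*Step 2: decisions at nodes that are not dropped.* Now treat the remaining critical rows as inequalities, with polyhedra $P_n$ as in Lemma 3. The $\delta$-solution satisfies these inequalities exactly. Hence $\operatorname{dist}(\hat x_n,P_n)\le2^{Ch_t}\delta$ at level $t$. The rows imposing $z=0$ at the root are critical, so $x_0=0\in P_0$.

Suppose $x_n\in P_n$ has been chosen at level $t$, and a child $m$ is not dropped. The critical inequalities of $m$ with $z=x_n$, together with $x\in P_m$, are feasible. A nonsingular submatrix of this system contains at most $d$ rows from $P_m$. Its subdeterminants are therefore at most $2^{Ch_t}$. Hoffman's bound gives a solution within $2^{Ch_t}(\|x_n-\hat x_n\|+\delta)$ of $(\hat x_m,\hat y_m)$.

Intersect the system with a cube of the grid of mesh $\delta$ that contains this solution. Let $(x_m,y_m)$ be a vertex of the intersection.

Since $\sum_th_t\le2h_T$, each resulting $(x_{a(m)},x_m,y_m)$ is within $2^{C_1h_T}\delta$ of $(\hat z_m,\hat x_m,\hat y_m)$. The constant $C_1$ does not depend on which rows are critical, so the definition of $\sigma$ is not circular. Each row and each nodal cost changes by at most $\sigma$. The noncritical rows therefore remain satisfied.

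By Lemma 3(i) and Cramer's rule, the denominator of $x_m$ divides $\Delta\operatorname{lcm}(\operatorname{den}\{x_n\},\operatorname{den}E_m(\Pi),2^B)$, where $\log\Delta\le Ch_T$. Apart from a single factor $2^B$, each stage multiplies the denominator by at most $2^{H+Ch_T}\le2^B$.

*Step 3: decisions at dropped nodes.* By (A3), a feasible decision exists. Fix its integer part and take a vertex in the continuous variables. This multiplies the denominator by at most $2^L$.

Dropped nodes add at most $T\cdot T\eta=\varepsilon/2$ to the cost. The other nodes add at most $T\sigma$, which is at most $\varepsilon/2$ by (10). □

**Theorem 7.** *Fix $d\ge3$ and $r\in(\alpha_d,1]$. Let Assumption 1 hold, let $0<\varepsilon<1$, and let $B$ satisfy (10).*

*(i) The uniform partition of mesh $2^{-B}$ carries a piecewise constant certificate that uses $dB$ binary variables and has $LB\ge V^*-\varepsilon$.*

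*(ii) Problem (1) has a restriction with $O(TB)$ binary state variables per node and no other states. It has relatively complete recourse and optimal value at most $V^*+\varepsilon$.*

*Proof.* (i) For each closed cell $Z$ that meets $X_n$, define recursively
$$\psi_n(Z)=\sum_{m\in\mathcal C(n)}q_{nm}\min\{f_m(x,y)+\phi_m(x)\mid(z,x,y)\in F_m,\ z\in Z\},\qquad\phi_n(x)=\min_{Z\ni x}\psi_n(Z).$$
This is a certificate with at most $2^{dB}$ pieces. The minima are attained because $\phi_m$ is lower semicontinuous. Following minimizers from the root gives a $2^{-B}$-solution of cost $LB$. Proposition 6 gives $V^*\le LB+\varepsilon$.

(ii) Restrict the states in stage $\tau$ to have common denominator at most $2^{(\tau+1)B}$. Use the bits of the denominator $D$ and of the numerator vector $Dx$ as the new state. The product $Dx$ is a sum of products of bits with bounded variables, so it has an exact linear formulation. Step 3 above shows that recourse is preserved. Proposition 6, applied to an optimal solution, bounds the value. □

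**Remark.** The function in (i) has a linear formulation with $dB$ binary variables (Vielma and Nemhauser 2011). Once all lifted cuts on this partition have been generated, SDDP-L represents cellwise convex envelopes, which dominate cellwise minima. Part (i) therefore gives an explicit mesh size for the convergence theorem of Yang and Yang (2025). Part (ii) gives a binary-state model whose optimal policies are exactly feasible and $\varepsilon$-optimal for (1).

## 4 Matching Lower Bounds

Throughout this section and the next, $\kappa=d-1$.

### 4.1 A Subtree That Tests a Congruence

**Lemma 8.** *Let $\beta\ge2$, $k\ge1$, $R\ge\kappa$ and $0\le N<\kappa^k$ be integers, and put $\Lambda=R!$. There is a subtree with $k+1$ stages whose top node receives two numbers $u,v\in[0,2]$. It is always feasible, and its only cost is a cost in $\{0,1\}$ at the leaves. Its nodal encoding length is $O(k\log(\beta R))$. Its optimal expected cost is*

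*(i) zero if $v-\beta^Nu\in\mathbb Z$;*

*(ii) at least $1-k(\kappa-1)/R$ if $\Lambda^k(v-\beta^Nu)\notin\mathbb Z$.*

*Proof.* Put $S=(\beta R)^\kappa$, $N_i=\lfloor N/\kappa^i\rfloor$, $g_i=N_{i-1}-\kappa N_i$ and $(u_0,v_0)=(u,v)$. In round $i=1,\dots,k$, a node chooses a state $(w_0,\dots,w_\kappa)\in[0,1]^d$ with
$$w_0=\beta^{g_i}u_{i-1}/S,\qquad w_\kappa=v_{i-1}/S .$$
It has $R$ equally likely children $\xi=1,\dots,R$, which receive
$$u_i=\sum_{l=0}^{\kappa-1}\xi^lw_l,\qquad v_i=\sum_{l=0}^{\kappa-1}\xi^lw_{l+1}.$$
These numbers lie in $[0,R^\kappa]$, so every round is feasible. After round $k$, a leaf pays $y_2$ subject to
$$0\le S^k(v_k-u_k)-y_1\le y_2,\qquad y_1\in\mathbb Z,\quad|y_1|\le S^{k+1},\quad y_2\in\{0,1\}.$$

Let $D_i=S^i(v_i-\beta^{N_i}u_i)$. Since $N_k=0$, the leaf can pay zero exactly when $D_k\in\mathbb Z$. In round $i$, put $e_l=S^i(w_{l+1}-\beta^{N_i}w_l)$. Then
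$$D_{i-1}=\sum_{l=0}^{\kappa-1}\beta^{(\kappa-1-l)N_i}e_l,\qquad D_i=\sum_{l=0}^{\kappa-1}\xi^le_l .\tag{11}$$

(i) Suppose $D_{i-1}\in\mathbb Z$. For $l\le\kappa-2$, let $w_{l+1}$ be the fractional part of $\beta^{N_i}w_l$. Then $e_0,\dots,e_{\kappa-2}$ are integers. By (11), so are $e_{\kappa-1}$ and every $D_i$.

(ii) Suppose $\Lambda^{k-i}D_i\in\mathbb Z$ for $\kappa$ values of $\xi$. The denominators in Lagrange interpolation at these values divide $R!$. So every $\Lambda^{k-i+1}e_l$ is an integer, and by (11) so is $\Lambda^{k-i+1}D_{i-1}$. Thus, whatever the decision, the property $\Lambda^{k-i}D_i\notin\mathbb Z$ is lost with probability at most $(\kappa-1)/R$ in each round. □

### 4.2 The Number of Convex Pieces

We combine $j$ stages of splitting, as in Example 1, with $k$ rounds of Lemma 8.

**Theorem 9.** *Fix $d\ge3$. Let $j\ge0$, $k\ge1$ and $R\ge k\kappa$ be integers. There is an instance satisfying Assumption 1 with $T=j+k+3$, $L=O(k(j+\log R))$ and*
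$$V^*\ge d^{-j}(1-k\kappa/R),$$
*in which every certificate with $LB>0$ has a function with at least $2^{d^j(\kappa^k-1)}/(2R)$ pieces. For $j=0$ the instance is stagewise independent.*

*Proof.* Let $\beta_1,\dots,\beta_{d^j}$ be the first $d^j$ primes, and let $p$ be the least prime exceeding all of them and $R$. These primes have $O(j+\log R)$ bits. Put $N=\kappa^k-1$ and $M=\prod_\iota\beta_\iota^N\ge2^{d^jN}$.

*The instance.* The root chooses a state $(w,0,\dots,0)$ with $w\in[0,1]$. It has $R$ equally likely children $i=0,\dots,R-1$. Child $i$ sets its state to $(w,i/p,0,\dots,0)$. Its single child receives the sum $u=w+i/p$ of the first two coordinates.

Next come $j$ layers of splitting nodes. Such a node receives $u$ and chooses a state in $[0,1]^d$ whose coordinates sum to $u$ modulo one. This takes one bounded integer variable. It has $d$ equally likely children, each of which receives one coordinate.

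Below each $i$, there are $d^j$ nodes that follow these layers. The $\iota$-th is the top of a copy of Lemma 8 with base $\beta_\iota$, exponent $N$, the received number $u$, and $v=0$. There are no other costs.

*Its cost-to-go.* For a node that receives a number $u$, let $M'$ be the product of $\beta_\iota^N$ over the copies in its subtree.

Suppose $M'u\in\mathbb Z$. The moduli of the children are pairwise coprime, so partial fractions give a split that preserves this property at every child. By Lemma 8(i), the cost is zero.

Suppose instead that $\Lambda^kM'u\notin\mathbb Z$. Then every split leaves the same property at some child. With probability at least $d^{-j}$, we therefore reach a copy to which Lemma 8(ii) applies.

Since $p>R$ and $p\nmid\Lambda M$, at most one $i$ has $\Lambda^kM(w+i/p)\in\mathbb Z$. Hence
$$V^*\ge(1-1/R)\,d^{-j}\,(1-k(\kappa-1)/R)\ge d^{-j}(1-k\kappa/R).$$

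*Its certificates.* Suppose the functions $\phi_i$ at the $R$ second-stage nodes have at most $J$ pieces each. Regard them as functions of $w$. The set $\{w\in[0,1]\mid\phi_i(w)\le0\}$ is a union of at most $J$ intervals. It contains every $w\in[0,1]$ with $M(w+i/p)\in\mathbb Z$, because $\phi_i\le\mathcal Q_i$. Its complement therefore consists of at most $J+1$ intervals, each of length at most $1/M$.

If $R(J+1)<M$, then some $w$ has $\phi_i(w)\le0$ for all $i$, and so $LB\le0$. Thus $LB>0$ implies $J\ge M/(2R)$. □

**Corollary 10.** *Fix $d\ge3$. For all $T\ge4$ and $0<\varepsilon\le1/4$, there is an instance satisfying Assumption 1 with $L=O(T^2)$ and $O(T)$ children per node. On this instance, every certificate with $LB\ge V^*-\varepsilon$ uses at least*
$$c\min\{(d-1)^T\varepsilon^{-\alpha_d},\ d^T\}-\log(4dT)$$
*binary variables, where $c>0$ depends only on $d$.*

*Proof.* Take $j=\min\{T-4,\lfloor\log_d(1/(4\varepsilon))\rfloor\}$, $k=T-3-j$ and $R=2k\kappa$. Then $V^*\ge2\varepsilon$, so $LB>0$. By Theorem 9, at least $d^j\kappa^k/2-\log(4dT)$ binary variables are used. Since $d^{\alpha_d}=d/\kappa$, we have $d^j\kappa^k=\kappa^{T-3}d^{\alpha_dj}$. Either $j=T-4$ or $d^j\ge1/(4d\varepsilon)$, and the bound follows. □

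**Remark.** Take $j=0$ and $R=100k\kappa$. The instance is stagewise independent, its total cost lies in $\{0,1\}$, and $V^*\ge0.99$. If SDDP-L has $J$ intervals in the first coordinate of a second-stage node, its approximation there has at most $2^{d-1}J$ pieces. Its bound therefore stays at zero until one such partition has $2^{(d-1)^{T-3}}/O(T)$ intervals. This holds for every refinement rule and every choice of cuts.

## 5 Running Time

Corollary 10 concerns certificates. We now show that, under a standard hypothesis, the base $d-1$ also limits all other algorithms. The input lists the scenario tree explicitly.

We use two published results.

- The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al. 2001).
- There are constants $A$ and $\gamma>0$ and a polynomial-time map from such formulas to systems of $m\,\mathrm{polylog}\,m$ constraints, each on two variables over $\{0,\dots,A-1\}$. Satisfiable formulas give satisfiable systems. For the other formulas, every assignment violates at least a fraction $\gamma$ of the constraints (Dinur 2007, building on Ben-Sasson and Sudan 2008).

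**Theorem 11.** *Fix $d\ge3$ and consider instances satisfying Assumption 1.*

*(i) For fixed $\varepsilon>0$, $V^*$ can be approximated within $\varepsilon$ in time $2^{(d-1)^T\mathrm{poly}(L,T)}$ times a polynomial in the input size.*

*(ii) Under ETH, there is an absolute constant $\varepsilon>0$ for which $d-1$ in (i) cannot be replaced by a smaller positive constant.*

*Proof.* (i) Compute the certificate of Theorem 7(i). At each node, this takes one nodal mixed-integer program for each of at most $2^{2dB}$ pairs of cells. Each can be solved by enumeration in time $2^{\mathrm{poly}(L)}\mathrm{poly}(B)$.

(ii) Take a constraint system as above, with variables $0,\dots,\nu-1$. We may assume that each constraint has a satisfying pair. Let $k\ge1$ be least with $\kappa^k\ge\nu$. Put $R=2k\kappa$, $\Lambda=R!$ and $\beta=2A\Lambda^k$.

The root chooses $w\in[0,1]$. Stage 2 draws a uniformly random constraint. It keeps $w$ and stores a satisfying pair, scaled by $1/A$, in two further coordinates. Stage 3 draws one of the two variables uniformly, say $N$, with stored value $s$. It keeps $w$ and chooses $v\in[2s/\beta,(2s+1)/\beta]$. Lemma 8 is then applied to $(w,v)$ with exponent $N$.

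Given a satisfying assignment $(s_N)$, take $w=\sum_N2s_N\beta^{-N-1}$. The fractional part of $\beta^Nw$ lies in $[2s_N/\beta,(2s_N+1)/\beta]$. Choosing it as $v$ shows that $V^*=0$.

Now suppose the formula is unsatisfiable, and fix $w$. The intervals for different $s$ are disjoint subsets of $[0,\Lambda^{-k})$. For each $N$, at most one of them contains a $v$ with $\Lambda^k(v-\beta^Nw)\in\mathbb Z$. Let $s_N$ be its index, or zero if there is none. This assignment violates at least a fraction $\gamma$ of the constraints. With probability at least $\gamma/2$, the tested value therefore differs from $s_N$. By Lemma 8(ii), $V^*\ge\gamma/4$.

So accuracy $\varepsilon=\gamma/9$ decides the formula. Here $T=k+4$, $\kappa^T\le m\,\mathrm{polylog}\,m$ and $L=\mathrm{polylog}\,m$. The tree has $m^{O(\log\log m)}$ nodes. A base smaller than $\kappa$ would solve 3-SAT in time $2^{o(m)}$. □

## 6 Conclusion

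Under Assumption 1 and for fixed $d\ge3$, the worst-case number of binary variables in a lifting grows by the factor $d-1$ per stage at a fixed gap. As the gap shrinks, it grows like $\varepsilon^{-\alpha_d+o(1)}$ until it reaches about $d^T$. A uniform partition attains these exponents, and adaptive partitions and stronger cuts cannot improve them in the worst case.

The constants in Theorem 5 grow quickly with $d$ and as $r$ approaches $\alpha_d$. We have not settled the endpoint $r=\alpha_d$. The lower bounds rely on exact feasibility, and they do not describe the behavior of adaptive lifting on particular applications.

## Appendix

## A Proofs of the Lemmas in Section 2.1

### A.1 Proof of Lemma 1

For a rational subspace $U\subseteq\mathbb R^k$, let $\operatorname{ht}U=\log\det(U\cap\mathbb Z^k)\ge0$, with $\operatorname{ht}\{0\}=0$. We use two standard facts (Schmidt 1991, Chapter I):
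$$\operatorname{ht}U^\perp=\operatorname{ht}U,\qquad\operatorname{ht}(U\cap U')\le\operatorname{ht}U+\operatorname{ht}U'.$$
The first fact and Hadamard's inequality give $\operatorname{ht}\ker A_m\le L$.

A coordinate projection $\pi$ does not increase height. Indeed, let $\mathcal L=U\cap\mathbb Z^k$. Since $\pi$ is a contraction,
$$\det\pi(\mathcal L)\le\det\mathcal L/\det(\mathcal L\cap\ker\pi)\le\det\mathcal L,$$
and $\pi(\mathcal L)$ is a full-rank integer lattice in $\pi(U)$.

The space $U'_m$ is a projection of $\ker A_m\cap\{x\in U_m\}$. Hence $\operatorname{ht}U'_m\le L+\operatorname{ht}U_m$. The space $U_n$ is either $\{0\}$ or the intersection of at most $d-1$ of the $U'_m$. Hence $\operatorname{ht}U_n\le(d-1)\max_m\operatorname{ht}U'_m$. By induction, both heights are at most $L\sum_{i=1}^t(d-1)^i\le h_t$.

Minkowski's second theorem now gives integer bases of $U_n^\perp$ and $(U'_m)^\perp$ whose vectors have norm at most $C2^{h_t}$. □

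### A.2 Proof of Lemma 2

Write each given affine space $E$ as $\{x\mid Gx=g\}$, where $G$ is as in Lemma 1 and depends only on the direction. Then $(\operatorname{den}E)\,g$ is integral.

In case (i), combine the equations for $E_m$ with $A_m(z,x,y)=b_m$. In case (ii), combine the equations of the given spaces. Either way we obtain a consistent system $Mw=b$. The vector $Db$ is integral, where $D$ is the least common multiple of the given denominators.

Let $\Delta$ be the absolute value of a nonzero minor of $M$ of maximal order, or $1$ if $M=0$. By Cramer's rule, some solution has $\Delta Dw$ integral. Hadamard's inequality gives $\log\Delta\le Ch_t$. □

### A.3 Proof of Lemma 3

(i) Translate all variables by a solution of the equations. The solution set of the relaxed system becomes a polyhedral cone, and $P_n$ becomes its projection $K$. Each face of $K$ is the projection of a face of that cone. The span of the latter face is the solution set of a homogeneous tree system. By Lemma 1, the span of each face of $K$ is therefore $t$-small.

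Take, with both signs, the rows that define the span of $K$. For each facet, also take a row defining its span that does not vanish on $K$, with the sign that makes it valid. These rows describe $K$. They vanish on its lineality space, which contains $U_n$. Translating back proves (i). The same argument applies to the polyhedra $P'_m$ that correspond to $E'_m$.

(ii) Let $D_v=\operatorname{dist}(\hat x_v,P_v)$. Apply Hoffman's bound to the constraints of $m$ together with $x\in P_m$. A nonsingular submatrix contains at most $d$ rows from $P_m$, so the subdeterminants are at most $2^{Ch_t}$. This gives
$$\operatorname{dist}(\hat x_n,P'_m)\le2^{Ch_t}(e+D_m).$$
Now apply Hoffman's bound in $\mathbb R^d$ to the inequalities of all the $P'_m$ together. It gives
$$e+D_n\le2^{Ch_t}\big(e+\max_mD_m\big).$$
At the leaves $D_v=0$. Since $h_0+\dots+h_t\le2h_t$, the claim follows. □
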